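# The Partial Likelihood as a Calibrator: Coverage of the Cox-MLP Band without Convergence of the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cox model with a neural predictor (Cox-MLP) comes with a confidence band for the survival time, read off its fitted survival curve. Existing guarantees for this band require the network to converge to the true hazard. We show that the partial likelihood controls coverage without this requirement. We work with i.i.d. data whose times are grouped into $m$ fixed cells.

First, we find the exact large-sample worst case for a proportional hazards network whose last layer is fitted on held-out data. For every data distribution, a nominal 95% upper band covers at least 76.0%, up to a sampling error, and the bound is sharp. This is true coverage when there is no censoring, and surrogate coverage under arbitrary censoring.

Second, we let the predictor vary with time and minimize the partial likelihood loss with a suitably tuned penalty on network size. Suppose that censoring is conditionally independent and satisfies positivity, and that a ReLU network with $k$ weights represents *either* the inverse censoring probabilities *or* the hazards. Then the band, randomized within cells, has nominal coverage up to $\widetilde O(((k+m)/n)^{1/4})$ and a grouping error. In the first case the survival distribution is arbitrary. The procedure uses no censoring model, weights or calibration fold. We do not claim that the minimizer can be computed efficiently.

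## 1 Introduction

Survival data are usually censored: for some subjects we learn only that the event came after their last visit. A common goal is to give a new subject a *confidence band*, an interval that contains the survival time with a prescribed probability.

The usual practice is to fit a Cox model, estimate the baseline by Breslow's formula, and report quantiles of the fitted survival curve. We call the result the *plug-in band*. For a correct linear model, classical asymptotics justify it. For Cox-MLP (Katzman et al., 2018; Kvamme et al., 2019), the fitted network may be far from the truth, and that justification is lost.

Teng, Tan and Yuan (2021) start from this difficulty. They argue that a guarantee for the plug-in band would require convergence of the network, and replace the band by a two-stage weighted conformal procedure, T-SCI. Their analysis assumes strong ignorability and leaves general censoring open. Later work handles conditionally independent censoring by the same plan: fit a censoring model, then use it to recalibrate.

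In this paper, we return to the band that was set aside and ask how much coverage it has when the network does *not* converge. Training forces the derivative of the loss to be small in every direction in which the network can move, whether or not the fit is accurate. Some of these derivatives are statements about coverage. A proportional predictor has two relevant directions, which give a nontrivial guarantee but not the nominal one. A time-varying predictor can move in a direction whose derivative is the coverage error itself.

Our contributions are the following.

- We prove a deterministic inequality for the residuals of a Cox fit. It gives a finite-sample, distribution-free guarantee for the proportional plug-in band with a held-out last layer (Theorem 1). Under censoring, the guarantee concerns the surrogate coverage of Teng et al.
- We show that this guarantee is sharp whenever it is nontrivial, even without censoring and at the best possible proportional predictor (Theorem 2).
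- For size-penalized time-varying networks, we bound the coverage error from both sides, at all levels at once, under conditionally independent censoring with positivity (Theorem 3). The bound is doubly robust although only one model is fitted.

## 2 Related work

**Cox regression.** Struthers and Kalbfleisch (1986) and Lin and Wei (1989) study the coefficients of a misspecified Cox (1972) model. The estimated residuals of Cox and Snell (1968) are known to be constrained by the fit, which limits their diagnostic value (Lagakos, 1981; Baltazar-Aban and Peña, 1995). That they sum to the number of events is classical. Our second residual relation parallels the shape equation of Weibull regression. We are not aware of an earlier statement of it for the Cox–Breslow fit, or of a worst-case coverage bound derived from it. Theory for deep Cox models assumes a correct structured model and proves convergence (Zhong et al., 2022; Ghosal et al., 2026).

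**Conformal inference.** Candès et al. (2023, Theorem 1) show that a lower bound valid under all conditionally independent censoring mechanisms must also be valid for the observed time. Some restriction, such as the one in Theorem 3, is therefore needed for nearly exact coverage. Methods for general right censoring include Davidov et al. (2025), Sesia and Svetnik (2025), Farina et al. (2025) and Wang et al. (2026). Jain et al. (2026) recalibrate deep Cox models by isotonic regression. These methods rely on an estimated censoring model. When that model is accurate, their rates can be faster than our worst-case $n^{-1/4}$. They give no guarantee for the uncalibrated band.

**Calibration from loss minimization.** Theorem 3 builds on three ideas.

- Błasiok et al. (2024) show that, for most sizes, networks minimizing the population squared loss are multicalibrated in the sense of Hébert-Johnson et al. (2018). A violation would let a slightly larger network do better.
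- Kim et al. (2022) show that multicalibration can replace propensity weighting under covariate shift.
- Writing a survival error as a censoring-weighted sum of hazard residuals underlies augmented weighting (Robins and Rotnitzky, 1992) and targeted likelihood (Moore and van der Laan, 2009).

We combine them for the empirical partial likelihood and for a band that depends on the fit itself, without assuming bounded hazard ratios.

## 3 Preliminary

Let $X\in\mathbb R^d$ be the covariate, $T\in(0,\infty)$ the survival time and $C\in[0,\infty]$ the censoring time. We observe $n$ independent copies of $(X,Y,\Delta)$, where $Y=\min\{T,C\}$ and $\Delta=\mathbb 1\{T\le C\}$. Probabilities and expectations involving a fitted quantity refer to a new subject, given the sample. The symbol $c_0$ denotes a universal constant.

**Time grid.** Fix $0=t_0<t_1<\dots<t_m\le\infty$. Let $J(t)=j$ for $t\in(t_{j-1},t_j]$, with $J(0)=0$ and $J(t)=m+1$ for $t>t_m$. For $1\le j\le m$, the at-risk and event indicators are
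$$A_j=\mathbb 1\{J(Y)\ge j\},\qquad N_j=\Delta\,\mathbb 1\{J(Y)=j\}.$$
We write $A_{ij},N_{ij}$ for subject $i$, and $n_j=\sum_iN_{ij}$.

**Cox regression.** A predictor is a map $g=(g_1,\dots,g_m):\mathbb R^d\to\mathbb R^m$. It is *proportional* if all its coordinates are equal. With Breslow's (1974) treatment of ties, the loss and the fitted hazards are
$$L_n(g)=\frac1n\sum_{i,j}N_{ij}\log\sum_{i'}A_{i'j}e^{g_j(X_{i'})-g_j(X_i)},\qquad 
\hat h_j(x)=\frac{n_j\,e^{g_j(x)}}{\sum_iA_{ij}e^{g_j(X_i)}},$$
with $\hat h_j=0$ when $n_j=0$. Note that $L_n\ge0$ and $L_n(0)\le\log n$. The score in direction $f$ is
$$U_g(f)=\frac1n\sum_{i,j}f_j(X_i)\{N_{ij}-A_{ij}\hat h_j(X_i)\}.$$

**Lemma 1.** *The derivative of $L_n(g+\epsilon f)$ at $\epsilon=0$ is $-U_g(f)$. If every $f_j$ is constant, then $U_g(f)=0$. If all $|f_j|\le1$, then $|U_g(f)|\le2$ and*
$$L_n(g+\epsilon f)\le L_n(g)-\epsilon U_g(f)+\epsilon^2/2 .$$

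*Proof.* Differentiate, and use $\sum_iA_{ij}\hat h_j(X_i)=n_j$ and $\sum_jn_j\le n$. The second derivative is a sum of variances of the $f_j$ over risk sets, with weights $n_j/n$. It is therefore at most 1. ∎

## 4 Confidence Band for Proportional Predictors

In this section $t_m=\infty$ and the predictor is proportional. We do not assume that the true hazards are proportional, and censoring may depend on $T$ in any way.

**The band.** Let $\hat\Lambda(t\mid x)=\sum_{j\le J(t)}\hat h_j(x)$, so that the fitted survival curve is $e^{-\hat\Lambda}$. For $0\le l<1<u\le\infty$ with $(l,u)\ne(0,\infty)$, the plug-in band is
$$\hat C^1(x)=\{t:\ l\le\hat\Lambda(t\mid x)\le u\}.$$
Its nominal coverage is $e^{-l}-e^{-u}$. Let $R=\hat\Lambda(Y\mid X)$ be the residual. The band is *seen to fail* on the event
$$\mathcal F=\{R>u\}\cup\{R<l,\ \Delta=1\}.$$
Without censoring, $\mathcal F$ is exactly the event $T\notin\hat C^1(X)$. In general, $1-\mathbb P(\mathcal F)$ is the population version of the surrogate coverage of Teng et al. (2021).

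**The training condition.** We require only that shrinking the predictor does not lower the loss:
$$\frac{d}{dc}L_n(c\hat g)\Big|_{c=1}\le0. \tag{1}$$
This holds whenever the last linear layer minimizes the loss, with a ridge penalty, a lasso penalty or no penalty.

**The residuals.** The logarithm of $\hat\Lambda(t\mid x)$ is the predictor plus a function of time. It is thus a direction in which the fit has already been optimized. This gives the second relation below, where $0\log0=0$.

**Lemma 2.** *For every dataset and every proportional predictor satisfying (1),*
$$\sum_iR_i=\sum_i\Delta_i,\qquad \sum_i(R_i-\Delta_i)\log R_i\le\sum_i\Delta_i .$$

Without censoring, the residuals have mean one, and $\psi(r)=(r-1)\log r$ has mean at most one. Since $\psi$ is nonnegative and diverges at both $0$ and $\infty$, both tails are controlled. To state the resulting bound, put
$$B_v=v-1+\frac1v,\qquad D_v(r)=\psi(r)-\psi(v)-\psi'(v)(r-v),$$
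with $D_v(0)=D_v(\infty)=\infty$, and define
$$\alpha^*(l,u)=\inf_{l<v<u}\frac{B_v}{\min\{D_v(l),D_v(u)\}}. \tag{2}$$

**Theorem 1 (Provable Guarantee).** *Let $\phi:\mathbb R^d\to\mathbb R^p$ be any feature map chosen independently of the sample. For every law of $(X,T,C)$, with probability at least $1-\delta$, every predictor $\hat g=\hat\beta^\top\phi$ satisfying (1) obeys*
$$\mathbb P(\mathcal F)\le\alpha^*(l,u)+c_0\sqrt{\frac{p+m+\log(1/\delta)}{n}}$$
*for all $(l,u)$ as above.*

Taking $\phi(x)=x$ gives ordinary Cox regression. For Cox-MLP, $\phi$ is the last hidden layer of a network trained in any way on another fold. One may also take $p=1$ and only rescale the output of that network.

If $\mathbb P(\Delta=1\mid X,T)\ge\eta$, the true miscoverage is at most $\mathbb P(\mathcal F)/\eta$, because every uncensored miss lies in $\mathcal F$.

**Theorem 2 (Sharpness).** *Suppose $\alpha^*(l,u)<1$, and let $\epsilon>0$. There is an uncensored law with a bounded scalar covariate and continuous $T$ that has the following properties.*

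1. *A linear predictor minimizes the population partial likelihood loss, in continuous time, over all bounded measurable proportional predictors.*
2. *Let $n\to\infty$ along any grids with $\max_j\mathbb P(J(T)=j)\to0$. With probability tending to one, the band of linear Cox regression has miscoverage at least $\alpha^*(l,u)-\epsilon$.*

Table 1 evaluates (2).

**Table 1.** Exact large-sample worst-case coverage of nominal 95% bands, rounded.

| Band | $e^{-l}$ | $e^{-u}$ | Optimal $v$ | $1-\alpha^*$ |
|---|---|---|---|---|
| Upper bound | 1 | 0.05 | 0.37 | 76.0% |
| Lower bound | 0.95 | 0 | 1.44 | 68.4% |
| Two-sided | 0.975 | 0.025 | 0.99 | 71.9% |

## 5 Time-Varying Predictors: Improved Coverage

In Theorem 2 the predictor is already optimal, so a larger proportional network would not repair the band. We now allow the predictor to depend on time, as Kvamme et al. (2019) do. Throughout this section $t_m<\infty$, $n\ge3$ and $d,m\le n$.

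**Assumption 1 (Censoring).** $T\perp C\mid X$, and $G_j(x):=\mathbb P(C>t_{j-1}\mid X=x)\ge\eta>0$ for all $x$ and $j\le m$.

The cost of grouping is
$$\tau=\mathbb P\big(C<T,\ J(C)=J(T)\le m\big).$$
It is zero if censoring before $t_m$ occurs only at grid points. It is $O(1/m)$ for equal cells on a fixed horizon if $C$ has a bounded conditional density there. We write $S_j(x)=\mathbb P(T>t_j\mid X=x)$ and $h_j=1-S_j/S_{j-1}$ for the true survival probabilities and hazards, with $h_j=0$ if $S_{j-1}=0$.

**Networks.** A network is a directed acyclic graph whose inputs are the coordinates of $x$ and the constant 1. Every other unit forms a weighted sum of its parents and may apply a ReLU. Designated units are the outputs. Weights are multiples of $2^{-b}$ in $[-2^b,2^b]$, where $b=\lceil\log_2n\rceil$. The size $|g|$ is the number of edges. An *extension* of $g$ keeps all its units unchanged, adds new ones, and may designate new outputs.

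**Training.** For $\lambda>0$, let
$$\mathcal L(g)=L_n(g)+\lambda|g|+\frac1n\max_{i,j}|g_j(X_i)| .$$
The last term only keeps the outputs polynomially bounded on the sample. We call $\hat g$ *$\zeta$-stable* if $\mathcal L(\hat g)\le\mathcal L(0)$ and no extension lowers $\mathcal L$ by more than $\zeta\ge0$. The first condition implies
$$|\hat g|\le\lambda^{-1}\log n,\qquad \max_{i,j}|\hat g_j(X_i)|\le n\log n. \tag{3}$$
Only finitely many network functions satisfy (3). Hence a global minimizer exists, and it is $0$-stable.

> **Algorithm 1: The plug-in band**
>
> **Input:** the sample, a penalty $\lambda$, tail levels $\alpha_1,\alpha_2\ge0$ with $\alpha=\alpha_1+\alpha_2<1$, and a test point $x$.
>
> 1. Find a $\zeta$-stable network $\hat g$ and compute $\hat h_1,\dots,\hat h_m$ on the same sample. Set $\hat h_{m+1}=1$.
> 2. Form the product-limit curve $\hat S_0=1$, $\hat S_j=\hat S_{j-1}(1-\hat h_j)_+$.
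> 3. Draw $\xi\sim\mathrm{Unif}(0,1)$. For $J(t)=j$, set $V(x,t)=1-\hat S_{j-1}(x)\,(1-\xi\hat h_j(x))_+$.
>
> **Output:** $\hat C^2(x)=\{t>0:\ \alpha_1\le V(x,t)<1-\alpha_2\}$.

The function $V$ is the fitted distribution function, randomized within cells. It is nondecreasing in $t$, so the band is an interval. Keeping the boundary cells removes the randomization and can only raise coverage.

Let $F_x(a)=\mathbb P(V(X,T)<a\mid X=x)$. The coverage at $x$ is $F_x(1-\alpha_2)-F_x(\alpha_1)$, so we want $F_x(a)$ to be close to $a$. Define
$$H(x)=\min\Big\{2,\ \sum_{j=1}^mS_{j-1}(x)\,|h_j(x)-\hat h_j(x)|\Big\}.$$
With $K=k+m\log^2n$, define
$$\varepsilon(k)=\tau+\sqrt{\zeta+\lambda K}+\sqrt{\frac{(|\hat g|+K)\log n+\log(1/\delta)}{n}} .$$

**Theorem 3 (Double Robustness).** *Under Assumption 1, with probability at least $1-\delta$, the following hold for every $\zeta$-stable $\hat g$ and every $a\in[0,1]$.*

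*(i) Censoring side. For every measurable $\omega:\mathbb R^d\to[0,1]$ and every network $w$ with values in $[0,1]^m$,*
$$\big|\mathbb E[\omega(X)\{F_X(a)-a\}]\big|\le\frac{c_0\,\varepsilon(|w|)}{\eta}+\mathbb E\Big[H(X)\max_j\Big|\omega(X)-\frac{w_j(X)G_j(X)}{\eta}\Big|\Big].$$

*(ii) Hazard side. For every network $h^\circ$ with values in $[0,1]^m$,*
$$\mathbb E|F_X(a)-a|\le\frac{c_0\,\varepsilon(|h^\circ|)}{\eta}+\frac4\eta\,\mathbb E\sum_jS_{j-1}(X)\,|h_j(X)-h_j^\circ(X)| .$$

Part (i) with $\omega=1$ gives marginal coverage, and other choices of $\omega$ give coverage on subgroups. Its last term is the product of the hazard error and a censoring approximation error. Because $H\le2$, a small censoring approximation error suffices. Part (ii) gives conditional coverage on average. The networks $w$ and $h^\circ$ only need to exist, since the algorithm does not use them.

**Corollary 1 (Nearly Perfect Coverage).** *Let Assumption 1 hold. Suppose that a network with at most $k$ edges and values in $[0,1]^m$ approximates either $(\eta/G_j)_j$ or $(h_j)_j$ uniformly within $n^{-2}$. Let $\hat g$ minimize $\mathcal L$ with $\lambda=\log n/\sqrt{nK}$. With probability at least $1-\delta$, for all tail levels,*
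$$\big|\mathbb P(T\in\hat C^2(X))-(1-\alpha)\big|\le\frac{c_0}{\eta}\Big\{\tau+\Big(\frac Kn\Big)^{1/4}\sqrt{\log n}+\sqrt{\frac{\log(1/\delta)}n}\Big\}.$$

*Proof.* The claim is trivial if $K>n$. Otherwise (3) gives $|\hat g|\le\sqrt{nK}$. Apply Theorem 3 at $a=\alpha_1$ and $a=1-\alpha_2$. ∎

On the censoring side, this bound is uniform over all laws of $(X,T)$. No method estimates the hazard consistently and uniformly over that class, so the guarantee does not come from convergence of the network.

**Remark 1 (Strong ignorability).** Suppose instead that $T\perp\Delta\mid X$, as in Teng et al. (2021), and that $\mathbb P(\Delta=1\mid X)\ge\eta$. Remove the censored subjects from all risk sets. This amounts to setting $C=0$ when $\Delta=0$ and $C=\infty$ otherwise. Assumption 1 then holds with $G_j(x)=\mathbb P(\Delta=1\mid X=x)$ and $\tau=0$. Theorem 3 thus covers their setting without an estimated weight function.

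**Remark 2 (Tuning).** The choice $\lambda=n^{-1/2}$ gives the same exponent for fixed $k$ and $m$, without knowledge of $k$. The choice $\lambda=(\log n)/n$ gives a sampling term of order $\sqrt{(|\hat g|+K)\log n/n}$, which is nearly parametric when the selected network is small. Outputs of a network trained on another fold may be appended to $x$, and its edges are then not counted.

**Remark 3 (Optimization).** Stability is weaker than global optimality, but stronger than a vanishing gradient in a fixed architecture. We do not prove that gradient descent reaches a stable network.

## 6 Conclusion

On a fixed time grid, the plug-in band of Cox-MLP has coverage guarantees that do not require an accurate network. For proportional predictors we found the exact worst case, in true coverage without censoring and in surrogate coverage with it. For stable, size-penalized time-varying predictors under Assumption 1, coverage is nearly nominal if either the censoring mechanism or the hazard has a small network representation. It remains open whether the exponent $1/4$ is sharp for this estimator, and which practical training methods achieve enough stability.

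---

# Supplementary Materials

## A Proofs

We write $\mathbb P_n$ for the sample average.

### A.1 Proof of Theorem 1

We use the majorant method for moment problems (Karlin and Studden, 1966). Fix $v\in(l,u)$, note that $\psi'(v)=\log v+1-1/v$, and let
$$\Psi(r,\Delta)=(r-\Delta)\log r-\Delta-\psi'(v)(r-\Delta)+B_v .$$
Lemma 2 gives $\mathbb P_n\Psi(R,\Delta)\le B_v$. The function $\Psi$ has three properties.

- Expanding shows that $\Psi(r,1)=D_v(r)$. Since $\psi''(r)=r^{-1}+r^{-2}>0$, this is nonnegative, decreasing on $(0,v)$ and increasing on $(v,\infty)$.
- $\Psi(r,0)$ is minimized at $r=ve^{-1/v}$, with value $B_v-ve^{-1/v}$. This is nonnegative, by $e^{-y}\le1-y+y^2$ at $y=1/v$.
- For $r\ge v$, we have $\Psi(r,0)-\Psi(r,1)=\log(r/v)+1/v>0$.

Hence $\Psi(R,\Delta)\ge\min\{D_v(l),D_v(u)\}\,\mathbb 1_{\mathcal F}$. Averaging over the sample and minimizing over $v$ gives
$$\mathbb P_n(\mathcal F)\le\alpha^*(l,u).$$

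To pass to the population, write $\hat\Lambda(t\mid x)=e^{\hat g(x)}\hat\Lambda_{J(t)}$, with $\hat\Lambda_0=0$. The events $\{R>u\}$ and $\{R<l\}$ are halfspaces in the vector formed by $\phi(X)$ and the indicators of $J(Y)=0,\dots,m$. If some $\hat\Lambda_j$ vanish, they are pointwise limits of halfspaces, which produce no new patterns on a finite set. Both classes therefore have VC dimension $O(p+m)$, also after intersection with $\{\Delta=1\}$.

For a class of VC dimension $\nu\ge1$, the uniform deviation of $\mathbb P_n$ from $\mathbb P$ is $O(\sqrt{(\nu+\log(1/\delta))/n})$ with probability at least $1-\delta$. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. Apply it to the two disjoint parts of $\mathcal F$. ∎

**Technical Lemmas.** It remains to prove Lemma 2.

The first relation is $U_{\hat g}(1)=0$. For the second, define for each cell with $n_j>0$
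$$c_j=\frac1{\hat\Lambda_j-\hat\Lambda_{j-1}}\int_{\hat\Lambda_{j-1}}^{\hat\Lambda_j}\log y\,dy\ \le\ \log\hat\Lambda_j .$$
Put $c_j=0$ in the other cells, and let $f_j=\hat g+c_j$. By Lemma 1 and (1), $U_{\hat g}(f)=U_{\hat g}(\hat g)\ge0$.

For each subject, $\sum_jN_{ij}f_j(X_i)\le\Delta_i\log R_i$. Moreover,
$$\sum_jA_{ij}\hat h_j(X_i)f_j(X_i)=\int_0^{\hat\Lambda_{J(Y_i)}}e^{\hat g(X_i)}\{\hat g(X_i)+\log y\}\,dy=R_i\log R_i-R_i .$$
Thus $0\le\sum_i(\Delta_i\log R_i-R_i\log R_i+R_i)$. Substituting the first relation gives the second. ∎

### A.2 Proof of Theorem 2

Lemma 3 below provides a finitely supported law $\mu$ on $(0,\infty)$ with
$$\int r\,d\mu=1,\qquad\int\psi\,d\mu=1,\qquad\mu([l,u]^c)\ge\alpha^*-\epsilon/3. \tag{4}$$
We build a population in which most residuals have law $\mu$ and the Cox equations hold exactly.

**The population.** Let $Z\sim\mu$, and for $r>0$ put
$$\rho(r)=\frac{\mathbb P(Z\le r)-\mathbb E\min\{Z,r\}}{r}.$$
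This function is bounded, and it vanishes above the support of $\mu$ because $\mathbb EZ=1$. For $z$ above the support,
$$\int_0^z\rho=\mathbb E\log\frac zZ-\mathbb E\Big[Z+Z\log\frac zZ\Big]=\mathbb E\psi(Z)-1=0.$$

Let $\chi(r)=e^{-r}\int_0^re^y\rho(y)\,dy$. Then $\chi(0)=0$, $\chi'+\chi=\rho$ almost everywhere, and $\int_0^\infty\chi=\int_0^\infty\rho=0$. Choose $Q$ so that $|\chi|+|\chi'|\le Qe^{-r}/2$ almost everywhere. The functions
$$S^\pm(r)=e^{-r}\pm\chi(r)/Q$$
are then survival functions with positive densities and mean one.

For $M>0$, let $X$ have law
$$\frac{\mathrm{Leb}_{(0,M)}+Q\delta_0+Q\delta_M}{M+2Q}.$$
Given $X$, let $R^\circ$ have law $\mu$ if $0<X<M$, survival function $S^+$ if $X=0$, and survival function $S^-$ if $X=M$. Set $T=R^\circ e^X$. Then $T$ has a density $p_T$, and $\mathbb E[R^\circ\mid X]=1$. Take $M$ so large that
$$\mathbb P(R^\circ\notin[l,u])\ge\alpha^*-2\epsilon/3 .$$

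**The baseline.** We claim that, for almost every $t$,
$$p_T(t)=\mathbb E\big[e^{-X}\mathbb 1\{T>t\}\big]. \tag{5}$$
Multiply the difference of the two sides by $M+2Q$. The interval $(0,M)$ contributes
$$\frac1t\Big\{\mathbb P(te^{-M}<Z\le t)-\int_{te^{-M}}^t\mathbb P(Z>r)\,dr\Big\}=\rho(t)-e^{-M}\rho(te^{-M}).$$
The atom at $0$ contributes $Q\{-(S^+)'(t)-S^+(t)\}=-\rho(t)$. In the same way, the atom at $M$ contributes $e^{-M}\rho(te^{-M})$. The three contributions sum to zero, which proves (5).

**Optimality.** Up to a constant, the population loss is
$$L(g)=\int\log\mathbb E[e^{g(X)}\mid T>t]\,p_T(t)\,dt-\mathbb Eg(X).$$
It is convex. By (5), its derivative at $g^\circ(x)=-x$ in a bounded direction $f$ is
$$\mathbb E[f(X)(e^{-X}T-1)]=\mathbb E[f(X)(R^\circ-1)]=0 .$$
This proves the first assertion. The map $\beta\mapsto L(\beta g^\circ)$ is strictly convex, because $X$ is nondegenerate given $T>t$.

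**The sample fit.** By the Glivenko–Cantelli theorem, the risk-set averages of $e^{\beta g^\circ}$ converge uniformly for $(t,\beta)$ in compact sets. Since $X$ is bounded, their logarithms are bounded on all nonempty risk sets, locally uniformly in $\beta$. The cell probabilities vanish, so for each $\beta$,
$$L_n(\beta g^\circ)-L_n(0)\to L(\beta g^\circ)\quad\text{in probability}.$$
By convexity, a minimizer $\hat\beta$ exists with probability tending to one, and $\hat\beta\to1$. The same uniform convergence and (5) give
$$\hat\Lambda_{J(t)}\to\int_0^t\frac{p_T(y)\,dy}{\mathbb E[e^{-X}\mathbb 1\{T>y\}]}=t .$$
Hence $\hat\Lambda(T\mid X)\to R^\circ$ in probability. The complement of $[l,u]$ is open, so the second assertion follows. ∎

**Technical Lemmas.**

**Lemma 3.** *If $\alpha^*(l,u)<1$, a finitely supported law satisfying (4) exists.*

*Proof.* We first check that the infimum in (2) is attained. The ratio diverges at any endpoint of $(l,u)$ lying in $(0,\infty)$. If $l=0$, it tends to $1/u$ from below as $v\to0$, since
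$$D_v(u)-uB_v=(u-1)\{\log(u/v)-v\}-1 .$$
If $u=\infty$, it tends to $1$ from below as $v\to\infty$, since
$$D_v(l)-B_v=(1-l)\{\log(v/l)-1/v\}-l .$$
So there is an interior minimizer $v$, and $\alpha^*>0$.

Let $\mathcal R=\{l,u\}\cap(0,\infty)$. The function
$$y\mapsto\max_{r\in\mathcal R}\{B_y-\alpha^*D_y(r)\}$$
is nonnegative on $(l,u)$ and vanishes at $v$. Hence some probability law $\pi$ on the points $r$ attaining the maximum at $v$ makes the average derivative zero. We have $B_y=1+D_y(1)$ and $\partial_yD_y(r)=-\psi''(y)(r-y)$, so this condition reads
$$1-v=\alpha^*\int(r-v)\,d\pi .$$
Thus $\mu_0=\alpha^*\pi+(1-\alpha^*)\delta_v$ has mean one. Also $\int D_v\,d\mu_0=B_v=1+D_v(1)$, which for a law with mean one says $\int\psi\,d\mu_0=1$.

Finally, we move the atoms of $\pi$ slightly outside $[l,u]$. Regard the two moment equations as equations for the mass given to $\pi$ and the location $v$. Their Jacobian determinant has absolute value $(1-\alpha^*)\int D_v\,d\pi>0$. By the implicit function theorem, arbitrarily small changes of these two unknowns restore both equations. ∎

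### A.3 Proof of Theorem 3

Constants in $O(\cdot)$ are universal. Note that $\varepsilon(k)\ge n^{-1/2}$ and $\varepsilon(k+O(m\log^2n))=O(\varepsilon(k))$.

For a level $a\in(0,1)$, define the following functions of $x$:
$$q_j=1-\frac{1-a}{\max\{\hat S_j,1-a\}},\qquad\gamma_j=\mathbb P_\xi(\xi\hat h_j<q_{j-1}),\qquad\kappa_j=\gamma_j-q_j .$$
Here $q_0=a$, and $\gamma_j$ is the probability that $V(x,t)<a$ when $J(t)=j$. By Lemma 4,
$$F_x(a)-a=\sum_{j=1}^m\kappa_jS_{j-1}(h_j-\hat h_j),\qquad\sum_{j=1}^m\kappa_jS_{j-1}|h_j-\hat h_j|\le H(x). \tag{6}$$

Call $x$ *bad* for $a$ if $0<q_j(x)<n^{-4}$ for some $0\le j\le m$. Call $a\in(0,1-1/n]$ *regular* if no sample point is bad and $\mathbb P(X\text{ is bad})\le1/n$.

Steps 1–3 prove the following claim. With probability at least $1-\delta$, for every $\zeta$-stable $\hat g$, every regular $a$, and every $w$ with values in $[-1,1]^m$ computed by an extension of $\hat g$ with $k$ new edges,
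$$\Big|\mathbb E\sum_jw_j\kappa_jG_jS_{j-1}(h_j-\hat h_j)\Big|=O(\varepsilon(k)). \tag{7}$$

**Step 1: one event for all networks.** For a network $(f,e)$ with $2m$ outputs, let $\Phi_{f,e}$ be
$$\sum_j\{f_j(X)N_j-e_j(X)A_j\}$$
clipped to $[-2,2]$. Networks with $s\le n$ edges compute at most $n^{O(s+m)}$ functions, as one sees by listing edges, weights, activations and outputs. Apply Hoeffding's inequality and a union bound, assigning failure probability $2^{-s-1}\delta$ to size $s$. With probability at least $1-\delta$, all these networks satisfy
$$|\mathbb E\Phi_{f,e}-\mathbb P_n\Phi_{f,e}|=O\Big(\sqrt{\frac{(s+m)\log n+\log(1/\delta)}n}\Big). \tag{8}$$
The bound is trivial for $s>n$. We work on this event from now on.

**Step 2: stability bounds the sample average.** Let
$$\Phi=\sum_jw_j(X)\kappa_j(X)\{N_j-A_j\hat h_j(X)\}.$$
Lemma 4 gives $|\Phi|\le2$, however large the fitted hazards are. Lemma 6 gives an extension $(f,e)$ of $\hat g$ with $O(K)$ new edges such that $|f_j|\le1$ and, at every point that is not bad,
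$$|f_j-w_j\kappa_j|\le4n^{-2},\qquad|e_j-w_j\kappa_j\hat h_j|\le4n^{-2}. \tag{9}$$

Let $U=U_{\hat g}(f)$, and round it toward zero to an allowed weight $\theta$. Then $|\theta|\le2$ and $|\theta-U|\le1/n$. The predictor $\hat g+\theta f$ is an extension with $O(K)$ new edges. By stability and Lemma 1,
$$-\zeta\le\mathcal L(\hat g+\theta f)-\mathcal L(\hat g)\le-\frac{U^2}2+\frac{(\theta-U)^2}2+O(\lambda K)+\frac2n .$$
Hence $|U|=O(\varepsilon(k))$.

No sample point is bad, and $\sum_{i,j}\{N_{ij}+A_{ij}\hat h_j(X_i)\}\le2n$. So (9) gives $|\mathbb P_n\Phi-U|\le8n^{-2}$, and $|\mathbb P_n\Phi|=O(\varepsilon(k))$.

**Step 3: passing to the population.** At points that are not bad, (9) gives
$$|\Phi-\Phi_{f,e}|\le4(m+1)n^{-2}\le8/n .$$
Elsewhere the difference is at most 4. Since $a$ is regular, the two functions have the same sample mean and the same expectation up to $O(1/n)$. Applying (8) with $s=|\hat g|+O(K)$ gives $|\mathbb E\Phi|=O(\varepsilon(k))$.

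Next,
$$N_j=\mathbb 1\{J(T)=j,\ J(C)\ge j\}-\mathbb 1\{J(T)=J(C)=j,\ C<T\}.$$
By Assumption 1, the first indicator has conditional mean $G_jS_{j-1}h_j$ given $X$, and $A_j$ has conditional mean $G_jS_{j-1}$. The second indicators contribute at most $\tau$ in total to $|\mathbb E\Phi|$, because $|w_j\kappa_j|\le1$. This proves (7).

**Step 4: the two choices of $w$.** Let $a$ be regular.

For (i), the given network $w$ can be attached to $\hat g$ with $|w|$ new edges. Multiply the identity in (6) by $\omega$, and in the $j$th term write
$$\omega=\frac{w_jG_j}\eta+\Big(\omega-\frac{w_jG_j}\eta\Big).$$
Take expectations. The first part is $O(\varepsilon(|w|))/\eta$ by (7). The inequality in (6) bounds the second part by the last term in (i).

For (ii), Lemma 6 provides units $\tilde h_j$ within $n^{-2}$ of $\min\{\hat h_j,n^2\}$. Let $w_j$ be $4^b(h_j^\circ-\tilde h_j)$ clipped to $[-1,1]$. This needs $|h^\circ|+O(m\log^2n)$ new edges. It equals the sign of $h^\circ_j-\hat h_j$ whenever $|h_j^\circ-\hat h_j|\ge2n^{-2}$. Therefore
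$$w_j(h_j-\hat h_j)\ge|h_j-\hat h_j|-2|h_j-h_j^\circ|-4n^{-2}.$$
Multiply by $\kappa_jG_jS_{j-1}$, sum over $j$, and take expectations. Using (6), (7) and $\eta\le G_j\le1$, we obtain
$$\eta\,\mathbb E|F_X(a)-a|\le O(\varepsilon(|h^\circ|))+2\,\mathbb E\sum_jS_{j-1}|h_j-h_j^\circ| .$$

**Step 5: all levels.** Let $a\in[0,1]$. By Lemma 5, there is a regular $a_-\in[a-2/n,a-1/n]$ if $a\ge2/n$, and a regular $a_+\in[a,a+1/n]$ if $a\le1-2/n$. Since $F_x$ is nondecreasing,
$$F_x(a_-)-a_--\frac2n\le F_x(a)-a\le F_x(a_+)-a_++\frac2n .$$
If $a_-$ or $a_+$ is unavailable, the corresponding bound is simply $-2/n$ or $2/n$. As $\omega\ge0$, part (i) extends at an additive cost of $2/n$. Part (ii) extends at that cost and a factor of two. ∎

**Technical Lemmas.** The first lemma expresses the coverage error through hazard residuals.

**Lemma 4.** *For $1\le j\le m$, we have $0\le\kappa_j\le1$ and $\kappa_j\hat h_j=q_{j-1}-q_j$. Consequently $\sum_{j\le m}\kappa_j\hat h_j\le a$, and (6) holds.*

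*Proof.* If $q_j>0$, then $\hat h_j<1$ and $1-q_{j-1}=(1-\hat h_j)(1-q_j)$. So $q_{j-1}>\hat h_j$, $\gamma_j=1$, and $\kappa_j\hat h_j=(1-q_j)\hat h_j=q_{j-1}-q_j$. If $q_j=0$, then $q_{j-1}\le\hat h_j$, and $\kappa_j\hat h_j=\gamma_j\hat h_j=q_{j-1}$. In both cases $\kappa_j\in[0,1]$.

Since $\gamma_{m+1}=q_m$, telescoping gives, for every $r\in\{1,\dots,m+1\}$,
$$\sum_{j=1}^m\kappa_j\big(\mathbb 1\{r=j\}-\mathbb 1\{r\ge j\}\hat h_j\big)=\gamma_r-a .$$
Put $r=J(T)$ and take the conditional mean given $X=x$. This is the identity in (6). The inequality follows from $\kappa_j\le1$ and $\sum_jS_{j-1}h_j+\sum_j\kappa_j\hat h_j\le2$. ∎

**Lemma 5.** *Every subinterval of $[0,1-1/n]$ of length $1/n$ contains a regular level.*

*Proof.* A point $x$ is bad only if $1-a\in((1-n^{-4})\hat S_j(x),\hat S_j(x))$ for some $j$. These levels have total length at most $(m+1)n^{-4}$. Consider the quantity
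$$n\,\mathbb P(X\text{ is bad})+\#\{i:X_i\text{ is bad}\}.$$
Its average over the subinterval is at most $2n^2(m+1)n^{-4}<1$. Any positive level in the subinterval at which it is below 1 is regular. ∎

The last lemma shows that a network can compute these functions of its own fit at a cost independent of its size.

**Lemma 6.** *Let $\hat g$ satisfy (3). With $O(m\log^2n)$ new edges, one can compute every $\min\{\hat h_j,n^2\}$ within $n^{-2}$ on $\mathbb R^d$. Given $a\in(0,1-1/n]$ and units computing $w_j\in[-1,1]$, a further $O(m\log^2n)$ edges compute $f_j\in[-1,1]$ and $e_j$ satisfying (9) at all points that are not bad.*

*Proof.* **Arithmetic.** Maxima and minima are computed exactly with $O(1)$ edges. Chains and sums of $O(1)$ allowed weights represent any polynomially bounded constant to any fixed inverse-polynomial accuracy.

Let $\sigma(y)=2\min\{y,1-y\}$. Yarotsky (2017, proof of Proposition 2) shows that
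$$\Big|y^2-y+\sum_{s=1}^r4^{-s}\sigma^{\circ s}(y)\Big|\le4^{-r-1}\qquad\text{for }y\in[0,1].$$
By rescaling and polarization, $O(\log n)$ edges multiply two polynomially bounded numbers to any fixed inverse-polynomial accuracy.

For $0<y\le1$ and $z\le0$,
$$\prod_{s=0}^{r-1}\big(1+(1-y)^{2^s}\big)=\frac{1-(1-y)^{2^r}}y,\qquad\Big|(1+2^{-r}z)_+^{2^r}-e^z\Big|\le2^{-r}.$$
With $r=O(\log n)$, each formula needs $O(\log n)$ multiplications. If intermediate values are clipped to their true ranges, errors are amplified by at most $2^{O(r)}=n^{O(1)}$. After rescaling, $O(\log^2n)$ edges therefore compute either $1/y$ on $[n^{-4},n^2]$ or $\min\{e^z,n^2\}$ on $\mathbb R$, to any fixed inverse-polynomial accuracy.

**The extension.** If $n_j=0$, then $\hat h_j=0$. Otherwise $\hat h_j=e^{\hat g_j+b_j}$ for a constant $b_j$, and (3) gives $|b_j|\le(n+1)\log n$. One exponential per cell thus computes $\bar h_j=\min\{\hat h_j,n^2\}$, which proves the first claim.

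Next compute, in order,
$$\hat S_j=\hat S_{j-1}(1-\bar h_j)_+,\qquad q_j,\qquad\gamma_j'=\min\Big\{1,\frac{q_{j-1}}{\max\{\bar h_j,n^{-4}\}}\Big\},$$
and then the products $w_j(\gamma'_j-q_j)$ and $w_j(q_{j-1}-q_j)$. This takes $O(m)$ of the operations above.

At a point that is not bad, either $q_{j-1}=0$ or $q_{j-1}\ge n^{-4}$. The lower truncation in $\gamma'_j$ then has no effect, and the upper truncation gives $|\gamma_j'-\gamma_j|\le n^{-2}$. By Lemma 4, the second product equals $w_j\kappa_j\hat h_j$.

The factors in $\hat S_j$ lie in $[0,1]$, so after clipping, their errors only add. Each output then passes through a bounded number of further operations. These have polynomial Lipschitz constants, because all denominators are at least $n^{-4}$. Performing every operation to accuracy $n^{-c}$, for a large enough universal $c$, gives (9). Finally, clip $f_j$ to $[-1,1]$, which cannot increase its error. ∎
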